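# The sample complexity of distribution-free falsification for neural networks and linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does it take to certify, with no assumptions on the data distribution, that every model in a class has positive risk? For a class that can interpolate $N$ points, Müller, Luo and Barber placed the answer between $\sqrt N$ and $N$. We close this gap for ReLU networks. For a deep network with $W$ parameters, finite-precision inputs and a noisy response, the answer has order $\min\{W,\kappa^{-1/2}\}$, where $\kappa$ is the probability that two inputs coincide. For high-dimensional Gaussian inputs, it has order $W$ at every depth. For linear regression, we locate the threshold at $n=d$ for log-concave designs and for designs with independent, regular coordinates. By contrast, univariate polynomials and shallow univariate networks can be falsified with order $\sqrt W$ samples.

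## 1 Introduction

A basic task in supervised learning is to decide whether a model class suits the data. Showing that the class is good is routine: fit a model and evaluate it on held-out points. Showing that the class is bad is harder, since this is a statement about every model in the class. It calls for a lower confidence bound on the smallest risk that the class can achieve. Ideally, this bound is valid for every data distribution. When it is positive, we say the class has been *falsified*.

There is a simple recipe for such a bound. The optimal training error underestimates the optimal risk on average, and so Markov's inequality converts it into a valid lower bound. Unfortunately, modern model classes interpolate their training data, in which case the recipe returns zero. Müller, Luo and Barber [19] asked whether any method can do better. They proved that a class which interpolates $N$ points cannot be falsified from $n\ll\sqrt N$ samples. For $\sqrt N\ll n\ll N$, their general theory gives no answer, and they showed by example that both outcomes occur. This is the range in which overparameterized networks typically operate. A network with $10^8$ parameters that is trained on $10^6$ points lies well inside it.

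In this paper, we resolve this range for ReLU networks, and for linear regression well beyond Gaussian data. In Section 3, we show that falsifying a deep network takes as many samples as it has parameters, up to a constant factor, unless the inputs start to repeat. Section 4 gives an analogous result for linear models. These results apply to each fixed distribution, even if the lower bound is designed with that distribution in mind. In Section 5, we exhibit natural networks and linear models that can be falsified quadratically sooner.

### 1.1 Summary of contributions

Write $W$ for the number of parameters. We prove the following.

- For deep ReLU networks, no valid lower bound is positive with probability more than $\alpha+O(n^2\kappa+n^2/W^2)$, where $\alpha$ is the error level. The input distribution on the cube is arbitrary. The previous bound was at best $\alpha+O(n^2/W)$. The resulting sample complexity is optimal up to constants. (See Theorem 4.)
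- For Gaussian inputs and an arbitrary response, $\Omega(W)$ samples are necessary at every depth, provided $W$ is polynomial in the smaller of the width and the dimension. (See Theorem 5.)
- For linear models, falsification is obstructed by two moments of a Gram determinant. This gives the threshold $n=d$ for a large family of designs. (See Theorem 6.)
- A simple algorithm falsifies univariate polynomials and shallow univariate networks from $O(\sqrt W)$ samples, which is optimal. (See Theorem 7.)

### 1.2 Related work

The closest work is [19], which formulates the problem and proves Proposition 1 below. It also treats two examples in the intermediate range. Piecewise constant models can be falsified at the birthday scale $\sqrt N$. For linear models in dimension $d$, the question is reduced to a total variation distance, which is shown to be $O(\sqrt{n/(d-n)})$ for Gaussian data. To our knowledge, nothing beyond Proposition 1 was known for neural networks.

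The Markov recipe was used earlier to certify $k$-means values by Clum, Mixon, Villar and Xie [7, Lemma 3 and Theorem 5(a)]. See [17] for recent certificates built from empirical optima. Limits on distribution-free inference go back to [1], and the birthday scale is central to [3, 18].

Falsification is also related to property testing [11]. When the input distribution is known, some classes can be tested with far fewer samples than are needed to learn them [2, 13]. Likewise, the best linear risk can be estimated from about $\sqrt d$ samples for well-behaved isotropic designs [16]. For distribution-free testing of many Boolean classes, [5] gives lower bounds that nearly match the VC dimension. There, the distributions to be rejected are chosen adversarially, whereas here the distribution is given.

Our proofs borrow several constructions. Summing two random tables along the edges of a sparse graph is a technique from hashing [8, 20], and it has been used to pass the birthday barrier in cryptography [4]. We implement it with sawtooth functions [23] and lookup tables in the spirit of [9, 25]. For Gaussian inputs, we use the moment-matching parallel hyperplanes of [10], a quadrature estimate as in [24], and a differencing trick for ReLU units from [6].

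### 1.3 Roadmap

Section 2 sets up the problem. Sections 3 and 4 state our results for networks and linear models, and Section 5 presents the algorithm. Section 6 lists what remains open. The longer proofs appear in Sections 7 and 8.

## 2 Preliminaries and notation

Given a class $\mathcal F$ of functions $\mathbb R^d\to\mathbb R$ and a distribution $Q$ of $z=(x,y)\in\mathbb R^d\times\mathbb R$, put
$$R_Q(\mathcal F):=\inf_{f\in\mathcal F}\mathbb E_Q(y-f(x))^2 .$$
Let $\widehat R_n(\mathcal F)$ denote this quantity for the empirical distribution of $n$ independent samples.

Fix $\alpha\in(0,\frac14]$. A possibly randomized statistic $L\ge0$ of $n$ samples is *valid* if
$$Q^n\{L>R_Q(\mathcal F)\}\le\alpha\qquad\text{for every distribution }Q.$$
For a particular distribution $P$, we define the optimal power and the sample complexity by
$$\operatorname{pow}_n(\mathcal F,P):=\sup_{L\text{ valid}}P^n\{L>0\},\qquad n^\star(\mathcal F,P):=\min\{n:\operatorname{pow}_n(\mathcal F,P)\ge\tfrac12\}.$$
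Power $\alpha$ can be achieved by ignoring the data.

Put $\sigma(u):=\max\{u,0\}$. Let $\mathcal N=\mathcal N(d,m,h)$ denote the fully connected networks on $\mathbb R^d$ with $h$ hidden layers of $m$ units, activation $\sigma$, arbitrary weights and biases, and an affine output. The number of parameters is
$$W=m(d+1)+(h-1)m(m+1)+m+1.$$
Since $u=\sigma(u)-\sigma(-u)$, two units can carry any value through a layer, and one unit can carry a nonnegative value. Let $\mathcal L$ denote the linear functions on $\mathbb R^d$, for which $W=d$. We write $c,C$ for positive absolute constants and $\operatorname{TV}$ for total variation distance.

**Proposition 1** (see [19]).

(a) *The statistic $\alpha\widehat R_n(\mathcal F)$ is valid.*

(b) *If $\widehat R_N(\mathcal F)=0$ almost surely under $P^N$, then $\operatorname{pow}_n(\mathcal F,P)\le\alpha+\frac{n^2}{2N}$.*

Part (a) combines $\mathbb E\widehat R_n(\mathcal F)\le R_Q(\mathcal F)$ with Markov's inequality, as in [7]. For (b), one applies validity to the empirical distribution of $N$ draws from $P$. The next lemma shows that for noisy responses, (b) can never give more than $n^\star\gtrsim\sqrt W$.

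**Lemma 2.** *Suppose $\mathcal F\in\{\mathcal N,\mathcal L\}$, and that under $P$, the response $y$ has a Lebesgue density given $x$. Then $\widehat R_{W+1}(\mathcal F)>0$ almost surely, and so $\operatorname{pow}_{W+1}(\mathcal F,P)=1$.*

*Proof.* Condition on the inputs. The set $\{(f(x_i))_{i\le W+1}:f\in\mathcal F\}$ is a semialgebraic image of $\mathbb R^W$. Its closure therefore has dimension at most $W$, and the response vector avoids it almost surely. Now apply Proposition 1(a). ∎

Our impossibility results imitate $P^n$ by a mixture of products $Q^n$, where each $Q$ is nearly fit by some model. The following lemma controls $L$ under such a $Q$.

**Lemma 3.** *If $L$ is valid, then for every distribution $Q$, every $f\in\mathcal F$ and every $\eta\ge0$,*
$$Q^n\{L>\eta^2\}\le\alpha+n\,Q\{|y-f(x)|>\eta\}.$$

*Proof.* Put $b:=Q\{|y-f(x)|>\eta\}$. We may assume $b<1$. Let $Q'$ be $Q$ conditioned on $|y-f(x)|\le\eta$, so that $R_{Q'}(\mathcal F)\le\eta^2$. Some sample violates this condition with probability at most $nb$. Given that none does, the sample has law $(Q')^n$, and validity applies. ∎

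## 3 Falsifying neural networks

We first consider deep networks with arbitrary inputs. Given $m\ge32$ and $h\ge5$, put
$$k:=\Big\lfloor\frac{m-8}{6}\Big\rfloor,\qquad \ell:=\Big\lfloor\frac{h-1}{4}\Big\rfloor,\qquad M:=\ell k^2,\qquad \delta:=\frac{4d}{k^\ell}.$$
Then $M\ge hm^2/800$, and so $M\ge cW$ whenever $d\le hm$. The resolution $\delta$ decays exponentially with depth. The input distribution enters only through its *collision probability*
$$\kappa:=\mathbb P\{\|x-x'\|_\infty<\delta\},$$
where $x$ and $x'$ are independent inputs drawn from $P$.

**Theorem 4.** *Let $\mu$ be the uniform distribution on either $[0,1]$ or $\{0,1\}$. Suppose that under $P$, we have $x\in[0,1]^d$, and $y$ has a conditional density $p(y|x)\le B$ with respect to $\mu$.*

(a) *For every $n$,*
$$\operatorname{pow}_n(\mathcal N,P)\le\alpha+4B^2n^2\Big(\kappa+\frac4{M^2}\Big).$$

(b) *Suppose further that $\mu$ is uniform on $[0,1]$ and $d\le hm$. If the support of $x$ is $\delta$-separated in $\|\cdot\|_\infty$, or if $\kappa\le W^{-2}$, then*
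$$\frac cB\min\{W,\kappa^{-1/2}\}\le n^\star(\mathcal N,P)\le C\min\{W,\kappa^{-1/2}\}.$$

There are two obvious ways to falsify a network. One can collect more points than it has parameters, or one can wait for an input to appear twice with different responses. Part (b) says that no method improves on these by more than a constant factor.

The hypotheses on the inputs are mild. With $m=1024$ and $h=13$, the separation condition holds for every distribution of $32\times32$ color images with 8-bit channels. Alternatively, if one coordinate of $x$ has density at most $B'$, then $\kappa\le2B'\delta$. For $d\le hm$, this is at most $W^{-2}$ once $h\ge C(1+\log B')$. Note also that (a) covers every binary response with $B=2$, whether or not it is noisy.

To prove Theorem 4, we build a random network whose values on $o(\min\{M,\kappa^{-1/2}\})$ random inputs look like independent noise. Rejection sampling then turns the graph of this network into an imitation of $P$. The details are in Section 7.

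In high dimensions, we need neither depth nor noise.

**Theorem 5.** *Suppose that under $P$, the input $x$ is a nondegenerate Gaussian vector and the response $y$ is arbitrary. Take any $h\ge1$, and put $v:=\min\{m,d\}$.*

(a) *For every integer $t$ with $1\le t\le cv$ and every $n\le cW/t$,*
$$\operatorname{pow}_n(\mathcal N,P)\le\alpha+W^2\Big(\Big(\frac t{cv}\Big)^{t/2}+e^{-cv}\Big).$$

(b) *Fix $A\in\mathbb N$. If $W\le v^A$ and $v$ is sufficiently large in terms of $A$, then $\operatorname{pow}_n(\mathcal N,P)\le\alpha+1/v$ for every $n\le cW/(16A)$. If in addition $y$ has a density given $x$, then $n^\star(\mathcal N,P)=\Theta_A(W)$.*

Here the imitation concentrates near many random hyperplanes, across which the network sweeps through all relevant responses. See Section 8.

## 4 Falsifying linear models

Let $G:=(\langle x_i,x_j\rangle)_{i,j\le n}$ denote the Gram matrix of the inputs. Given $\lambda\ge1$, we call $x$ *$\lambda$-regular* if $\mathbb Exx^\top=I$ and every orthogonal projection $\Pi$ of every rank $j$ satisfies two conditions:

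- $\operatorname{Var}\|\Pi x\|^2\le\lambda j$;
- $\Pi x$ has density at most $\lambda^j$ on the range of $\Pi$.

**Theorem 6.** *Let the response under $P$ be arbitrary.*

(a) *If $\mathbb E\det G$ and $\mathbb E(\det G)^{-1}$ are finite with product $\rho$, then*
$$\operatorname{pow}_n(\mathcal L,P)\le\min\Big\{\alpha+\tfrac12\sqrt{\rho-1},\ 1-\frac{(1-\alpha)^2}{\rho}\Big\}.$$

(b) *If $x$ is $\lambda$-regular and $n\le d-2$, then $\rho\le(\frac d{d-n})^{C\lambda^3}$.*

For a regular design, the optimal power therefore tends to $\alpha$ when $n=o(d)$, and it stays bounded away from $1$ when $n\le(1-\epsilon)d$. For a response with a conditional density, it equals $1$ when $n=d+1$ by Lemma 2. Since $\mathcal L$ is invariant under invertible linear maps, the same holds for every such image of a regular design.

Two families of regular designs are worth noting.

- Suppose the coordinates of $x$ are independent with mean $0$ and variance $1$, and their densities and fourth moments are at most $K$. Expanding the quadratic form gives $\operatorname{Var}\|\Pi x\|^2\le\max\{K,2\}j$. The density of $\Pi x$ is at most $(CK)^j$ by [21].
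- Suppose $x$ is centered, isotropic and log-concave. Then so is $\Pi x$. Its density is at most $C^j$ by the slicing theorem [14], and $\operatorname{Var}\|\Pi x\|^2\le Cj$ by the thin-shell theorem [15].

## 5 Falsification with fewer samples than parameters

We now show that the number of parameters does not always determine $n^\star$. Say that a class of functions $\mathbb R\to\mathbb R$ has *variation at most $D\in\mathbb N$* if, for each member $f$, the truncation $\bar f:=\min\{1,\max\{0,f\}\}$ has total variation at most $D$ on $[0,1]$. The graph of such a function meets only a small fraction of the boxes in a suitable grid, and so points near the graph tend to share a box. This suggests a birthday test, in the spirit of the piecewise constant example in [19].

> **Algorithm 1: Collision lower bound**
>
> **Data:** Variation bound $D$, number of rows $J$, error level $\alpha$
>
> **Result:** A valid lower bound $L$
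>
> 1. Partition $[0,1]^2$ into equal boxes with $J$ rows and $K:=JD$ columns.
> 2. Put $\nu:=1+\lceil\sqrt{10K\log(2/\alpha)}\rceil$, and draw $n:=2\nu$ samples.
> 3. If all samples lie in $[0,1]^2$ and occupy distinct boxes, output $L:=\alpha/(4J^2)$. Otherwise, output $L:=0$.

**Theorem 7** (Guarantee for Algorithm 1).

(a) *The output $L$ is valid for every class of variation at most $D$.*

(b) *If $P$ is supported on $[0,1]^2$ with density at most $B$, then $L=\alpha/(4J^2)$ with probability at least $1-80B\log(2/\alpha)/J$.*

*Proof.* For (a), we may assume that some $f$ in the class has $\mathbb E_Q(y-f(x))^2<\alpha/(4J^2)$. Call a point *near* if $|y-f(x)|<1/J$. By Markov's inequality, a sample fails to be near with probability at most $\alpha/4$. By Markov's inequality again, fewer than $\nu$ samples are near with probability at most $\alpha/2$.

Consider a column on which $\bar f$ has oscillation $o$. Its near points have responses in an interval of length $o+2/J$, and so they occupy at most $Jo+4$ boxes. Summing over columns, the near points of the square occupy at most $JD+4K=5K$ boxes.

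Now condition on which samples are near, and suppose there are at least $\nu$ of them. The first $\nu$ are independent and identically distributed. By Maclaurin's inequality, they land in distinct boxes with probability at most
$$\prod_{i<\nu}\Big(1-\frac i{5K}\Big)_+\le e^{-\nu(\nu-1)/(10K)}\le\frac\alpha2 .$$
Hence $Q^n\{L>0\}\le\alpha$.

For (b), two samples share a box with probability at most $B/(JK)$. Since $n^2\le160K\log(2/\alpha)$, a union bound finishes the proof. ∎

Polynomials of degree at most $D$ form a linear model with $W=D+1$ and variation at most $D$. Members of $\mathcal N(1,m,1)$ have at most $m+1$ linear pieces, and so this class has variation at most $m+1$. Both classes interpolate $\Omega(W)$ points. For fixed $B$ and $\alpha$, Theorem 7 and Proposition 1(b) thus give $n^\star=\Theta(\sqrt W)$, and the certified risk does not shrink with $W$.

In particular, take $P$ to be uniform on $[0,1]^2$. Networks with one hidden layer have $n^\star=\Theta(\sqrt W)$, while networks of a sufficiently large constant depth have $n^\star=\Theta(W)$ by Theorem 4.

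## 6 Discussion

We determined the sample complexity of falsification for deep networks, for networks with Gaussian inputs, and for linear models with regular designs. In each case, when the response is noisy, the Markov bound $\alpha\widehat R_n$ is optimal up to a constant factor in the sample size.

Several questions remain. We do not have a formula for $n^\star$ that covers arbitrary model classes, and Section 5 shows that it cannot depend on interpolation capacity alone. Our constructions use large weights, and so norm-constrained networks might be easier to falsify. For binary responses, Theorem 4(a) gives a lower bound on $n^\star$, but Lemma 2 no longer supplies a matching upper bound. Finally, we do not know the smallest depth at which univariate networks reach $n^\star=\Theta(W)$.

## 7 Proof of Theorem 4

We begin by storing a table of $M$ numbers in a network.

**Lemma 8.** *Given $t_1,\ldots,t_M\in[0,1]$ and $\gamma>0$, some network with $3\ell$ hidden layers of width $3k+4$ maps every $u\in[0,M]$ with $\operatorname{dist}(u,\mathbb Z)>\gamma$ to $t_{\lceil u\rceil}$.*

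*Proof.* The function $s(w):=(\sigma(w)-\sigma(w-\gamma))/\gamma$ uses two units, and it equals $1_{\{w>0\}}$ when $|w|>\gamma$. Reserve two units in each layer to carry $u$ and a nonnegative running total.

We spend three layers on each offset $o\in\{0,k^2,\ldots,(\ell-1)k^2\}$. The first uses $2k+2$ units to compute
$$I_a:=s(u-o-(a-1)k)-s(u-o-ak),\qquad a\in[k].$$
Put $w:=u-o-\sum_a(a-1)kI_a$, which differs from $u$ by an integer. The second layer uses $3k+2$ units to carry the $I_a$ and to compute
$$J_b:=s(w-b+1)-s(w-b),\qquad b\in[k].$$
The third uses $k$ units to add the following to the total:
$$\sum_{b\in[k]}\sigma\Big(J_b-1+\sum_{a\in[k]}t_{o+(a-1)k+b}\,I_a\Big).$$
This sum equals $t_{\lceil u\rceil}$ if $o<u<o+k^2$, and it equals zero otherwise. ∎

Next, we define a random function. Put $T(u):=2\operatorname{dist}(u,\mathbb Z)$. Draw $g\in[0,1/\delta]^d$ and $b\in[0,1]$ uniformly and independently, and define
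$$u(x):=M\cdot T(\langle g,x\rangle+b),\qquad i(x):=\max\{1,\lceil u(x)\rceil\}.$$
Let $u'$ and $i'$ come from an independent copy of $(g,b)$. We refer to these random choices as the *hashes*.

Independently, draw table entries $t_1,\ldots,t_M,t_1',\ldots,t_M'$ uniformly from $[0,1)$ if $\mu$ is continuous, and from $\{0,\frac12\}$ otherwise. Put
$$\Phi(x):=T\big(t_{i(x)}+t'_{i'(x)}\big).$$
We view $(i(x),i'(x))$ as an edge of a bipartite multigraph with $M$ vertices on each side. A repeated edge counts as a cycle.

**Lemma 9.**

(a) *Almost surely, $\inf_{f\in\mathcal N}P\{f(x)\ne\Phi(x)\}=0$.*

(b) *Fix the hashes, and fix inputs $x_1,\ldots,x_N$ whose edges form a forest. Then $\Phi(x_1),\ldots,\Phi(x_N)$ are independent with law $\mu$.*

(c) *The edges of $N$ independent inputs from $P$ contain a cycle with probability at most $2N^2(\kappa+4/M^2)$. This probability includes the hashes.*

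*Proof.* (a) For $x\in[0,1]^d$, the number $w:=\langle g,x\rangle+b$ lies in $[0,k^\ell/2]$, since $d/\delta=k^\ell/4\ge1$. Thus $T(w/k^\ell)=2w/k^\ell$ is affine in $x$.

The map $r\mapsto T(kr/2)$ has $k$ linear pieces on $[0,1]$, and so $k$ units compute it. It sends $T(q)$ to $T(kq)$ for every $q\in\mathbb R$. Hence $\ell$ layers of width $2k$ compute both $u(x)$ and $u'(x)$. We follow these with two parallel copies of Lemma 8, and then with one layer of four units that computes $T$ on $[0,2]$.

The resulting network has $4\ell+1\le h$ hidden layers and width $6k+8\le m$. It agrees with $\Phi$ unless $u(x)$ or $u'(x)$ is within $\gamma$ of an integer. For each fixed $x$, both values are uniform on $[0,M]$. By Fubini's theorem, almost every choice of hashes makes them nonintegers for $P$-almost every $x$. Now send $\gamma\to0$.

(b) The table entries are uniform on a subgroup of $\mathbb R/\mathbb Z$. A forest with an edge has a leaf, and the table entry at that leaf appears in exactly one of the sums $t_{i(x_j)}+t'_{i'(x_j)}$. Modulo $1$, that sum is uniform on the subgroup and independent of the other sums. Remove its edge and induct. Finally, $T$ maps the uniform distribution on the subgroup to $\mu$.

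(c) Condition on the hashes, and let $A\in\mathbb R^{M\times M}$ be the probability matrix of the edge of a random input. A given ordered tuple of $2j$ distinct samples traces a closed walk from the left side with probability
$$\operatorname{tr}((AA^\top)^j)\le\|A\|_F^{2j}.$$
The conditional probability of a cycle is therefore at most
$$\min\Big\{1,\sum_{j\ge1}(N^2\|A\|_F^2)^j\Big\}\le2N^2\|A\|_F^2.$$

It remains to bound $\mathbb E\|A\|_F^2$, which is the probability that two independent inputs have the same edge. Fix $x,x'$ with $|x_j-x'_j|\ge\delta$ for some $j$. Then $g_j(x_j-x_j')$ is uniform on an interval of length at least $1$, and so $\langle g,x-x'\rangle\bmod1$ has density at most $2$. Meanwhile, $\langle g,x\rangle+b\bmod 1$ is uniform and independent of $g$. The two phases thus have joint density at most $2$ on $(\mathbb R/\mathbb Z)^2$.

Each value of $i$ corresponds to a set of phases of measure $1/M$, and so $\mathbb P\{i(x)=i(x')\}\le2/M$. Since the two hashes are independent, $\mathbb E\|A\|_F^2\le\kappa+4/M^2$. ∎

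*Proof of Theorem 4(a).* Fix a valid $L$. Draw the hashes, and draw independent inputs $x_1,x_2,\ldots$ from $P$. We compare two experiments:

- in the *real* experiment, $y_j:=\Phi(x_j)$;
- in the *ideal* experiment, the $y_j$ are fresh independent draws from $\mu$.

In both, we accept $(x_j,y_j)$ with probability $p(y_j|x_j)/B$, and we let $N$ be the time of the $n$th acceptance. Let $E$ be the event that $N<\infty$, the first $N$ edges form a forest, and $L>0$ on the $n$ accepted pairs.

For each $j$, the event $E\cap\{N=j\}$ involves only the first $j$ steps and the randomness of $L$. By Lemma 9(b), it has the same probability in both experiments. Summing over $j$, so does $E$.

In the real experiment, condition on the hashes and tables. If the acceptance probability is zero, then $E$ has probability zero. Otherwise, the accepted pairs are independent draws from a distribution $Q$ on the graph of $\Phi$, whose input marginal is absolutely continuous with respect to that of $P$. Lemma 9(a) gives $\inf_{f\in\mathcal N}Q\{y\ne f(x)\}=0$. By Lemma 3 with $\eta=0$, it follows that $\mathbb P(E)\le\alpha$.

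In the ideal experiment, the acceptance probability given $x_j$ is exactly $1/B$. Hence the accepted pairs have law $P^n$, and $N$ is independent of the inputs and hashes. Since $N$ is negative binomial, we have $\mathbb EN^2\le2B^2n^2$. Lemma 9(c) then gives
$$\mathbb P(E)\ge P^n\{L>0\}-4B^2n^2\Big(\kappa+\frac4{M^2}\Big).$$
Comparing the two estimates proves the claim. ∎

*Proof of Theorem 4(b).* The lower bound follows from (a), since $\alpha\le\frac14$ and $M\ge cW$. Lemma 2 gives $n^\star\le W+1$, which settles the case $\kappa\le W^{-2}$.

If the support is $\delta$-separated, then $\kappa=\sum_xP(x)^2$, where $P(x)$ is the mass of the input $x$. Let $S$ count the pairs of samples with equal inputs. For $n\ge2$, we have $\mathbb ES\ge n^2\kappa/4$ and
$$\operatorname{Var}S\le\mathbb ES+n^3\sum_xP(x)^3\le\mathbb ES+n^3\kappa^{3/2}.$$
By Chebyshev's inequality, $\mathbb P\{S>0\}\ge\frac12$ once $n\ge40\kappa^{-1/2}$. Equal inputs have distinct responses almost surely, in which case $\widehat R_n(\mathcal N)>0$. Now apply Proposition 1(a). ∎

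## 8 Proof of Theorems 5 and 6

Both proofs reweight $P$ toward the points that a random model happens to fit.

**Lemma 10.** *Let $\theta\sim\pi$, and let $q_\theta(z)\ge0$ be bounded and jointly measurable. Put*
$$H(z_1,\ldots,z_n):=\mathbb E_\theta\prod_{i\le n}q_\theta(z_i),$$
*and suppose $\mathbb EH>0$ under $P^n$. Then the distribution with density $H/\mathbb EH$ relative to $P^n$ is a mixture of products $Q_\theta^n$, where $Q_\theta\propto q_\theta P$.*

*Proof.* Put $Z_\theta:=\mathbb E_Pq_\theta$. By Fubini's theorem, $\mathbb EH=\mathbb E_\theta Z_\theta^n$. Use the mixing distribution $Z_\theta^n\,\pi(d\theta)/\mathbb EH$. ∎

*Proof of Theorem 6(a).* Fix a valid $L$ and $\eta>0$. Apply Lemma 10 with $\theta\sim\mathsf N(0,\tau^2I)$ and $q_\theta(z):=1\{|y-\langle\theta,x\rangle|\le\eta\}$, and write $H_\tau$ for the result. Each $Q_\theta$ satisfies $R_{Q_\theta}(\mathcal L)\le\eta^2$, and so validity gives
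$$\mathbb E\big[H_\tau1_{\{L>\eta^2\}}\big]\le\alpha\,\mathbb EH_\tau .$$

Now $H_\tau$ is the $\mathsf N(0,\tau^2G)$-measure of the cube $(y_i)_{i\le n}+[-\eta,\eta]^n$. Thus $(\tau\sqrt{2\pi}/(2\eta))^nH_\tau$ increases to $(\det G)^{-1/2}$ as $\tau\to\infty$. Sending $\tau\to\infty$ and then $\eta\to0$ gives
$$\mathbb E\big[\Lambda1_{\{L>0\}}\big]\le\alpha,\qquad\Lambda:=\frac{(\det G)^{-1/2}}{\mathbb E(\det G)^{-1/2}}.$$

Jensen's inequality gives $\mathbb E(\det G)^{-1/2}\ge(\mathbb E\det G)^{-1/2}$, and so $\mathbb E\Lambda^2\le\rho$. The two claimed bounds now follow from Cauchy–Schwarz:
$$P^n\{L>0\}\le\alpha+\tfrac12\mathbb E|\Lambda-1|\le\alpha+\tfrac12\sqrt{\rho-1},$$
$$1-\alpha\le\mathbb E\big[\Lambda1_{\{L=0\}}\big]\le\sqrt{\rho\,P^n\{L=0\}}.\qquad∎$$

*Proof of Theorem 6(b).* Let $\Pi$ have rank $j\ge3$, and put $U:=\|\Pi x\|^2/j$. Then $\mathbb EU=1$ and $\operatorname{Var}U\le\lambda/j$.

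Put $u_0:=1/(8\pi e\lambda^2)$. A ball of radius $\sqrt{ju}$ in $\mathbb R^j$ has volume at most $(2\pi eu)^{j/2}$, and so
$$\mathbb P\{U\le u\}\le2^{-j}(u/u_0)^{3/2}\qquad\text{for }u\le u_0.$$
Integrating gives $\mathbb E[U^{-1}1_{\{U<u_0\}}]\le3\cdot2^{-j}/u_0$. Since $U^{-1}=2-U+(U-1)^2/U$, we obtain
$$\mathbb EU^{-1}\le1+\frac{\lambda}{ju_0}+\frac{3\cdot2^{-j}}{u_0}\le1+\frac{C\lambda^3}j.$$

Next, $\det G=\prod_{i\le n}\|\Pi_ix_i\|^2$, where $\Pi_i$ projects onto the orthogonal complement of $x_1,\ldots,x_{i-1}$. Almost surely, $\Pi_i$ has rank $d-i+1\ge3$. Conditioning successively in both $\mathbb E\det G$ and $\mathbb E(\det G)^{-1}$ gives
$$\rho\le\prod_{j=d-n+1}^d\Big(1+\frac{C\lambda^3}j\Big)\le\Big(\frac d{d-n}\Big)^{C\lambda^3}.\qquad∎$$

For Theorem 5, we will combine many imitations, and so each one must be far more accurate. We achieve this by replacing one hyperplane with $t$ parallel hyperplanes. Let $\varphi$ denote the standard Gaussian density and $h_j$ its orthonormal Hermite polynomials. Let $\varphi_\omega$ denote the standard bivariate Gaussian density with correlation $\omega$.

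**Proposition 11** (see [22] for (a) and (b), and [12] for (c)).

(a) *For each $t\ge1$, some symmetric distribution on $t$ points $\xi_j$, with weights $w_j$, matches the first $2t-1$ moments of $\varphi$. Each of its even moments is at most the corresponding moment of $\varphi$.*

(b) *For $|\omega|<1$, we have $\varphi_\omega(a,b)=\varphi(a)\varphi(b)\sum_{j\ge0}\omega^jh_j(a)h_j(b)$.*

(c) *For all $j$ and $a$, we have $|h_j(a)|\le e^{a^2/4}$.*

**Lemma 12.** *Suppose that under a distribution $P_0$ of $(x,y)$, some subvector $\tilde x$ of $x$ has law $\mathsf N(0,I_r)$ with $r\ge16$. Put $n_0:=\lfloor r/8\rfloor$, and fix $t\ge1$ and $\eta>0$. For every sufficiently large $\tau$, there is a random pair consisting of a unit vector $\theta\in\mathbb R^r$ and a distribution $Q\ll P_0$ such that:*

(a) *$Q$-almost surely, $|\tau(\langle\theta,\tilde x\rangle-\xi_j)-y|\le\eta$ for some $j\in[t]$;*

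(b) *$\operatorname{TV}(\mathbb E[Q^{n_0}],P_0^{n_0})\le\epsilon:=\sqrt r\,(2t/r)^{t/2}$.*

*Proof.* Apply Lemma 10 with $n_0$ samples, with $\pi$ uniform on the sphere, and with
$$q_\theta(z):=\sum_{j\in[t]}\frac{w_j}{\varphi(\xi_j)}\cdot\frac\tau{2\eta}\cdot1\big\{|\tau(\langle\theta,\tilde x\rangle-\xi_j)-y|\le\eta\big\}.$$
Draw $\theta$ from the mixing distribution and put $Q:=Q_\theta$. Then (a) holds.

For (b), we first find the limit of $H_\tau$. Let $G$ be the Gram matrix of $\tilde x_1,\ldots,\tilde x_{n_0}$. Under $\pi$, the vector $(\langle\theta,\tilde x_i\rangle)_i$ has the continuous density
$$a\mapsto C_{r,n_0}(\det G)^{-1/2}\,(1-a^\top G^{-1}a)_+^{(r-n_0-2)/2}.$$
The function $H_\tau$ is a fixed linear combination of averages of this density over cubes. These cubes have side $2\eta/\tau$ and centers $(\xi_{j_i}+y_i/\tau)_i$. Hence $H_\tau$ converges pointwise to a function $\Lambda$ that does not depend on the responses.

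Moreover, $H_\tau$ is dominated by a fixed multiple of $(\det G)^{-1/2}$. This is integrable, because $\det G$ is a product of independent chi-squared variables with $r,\ldots,r-n_0+1$ degrees of freedom. Thus $H_\tau\to\Lambda$ in $L^1$.

Since $\Lambda$ does not depend on the responses, we may compute its moments with $y\equiv0$. In that case $\mathbb Eq_\theta$ is the same for all $\theta$ and tends to $\sum_jw_j=1$, and so $\mathbb E\Lambda=1$. Next, take independent $\theta,\theta'\sim\pi$ and put $\omega:=\langle\theta,\theta'\rangle$. Proposition 11(b) gives
$$\mathbb E_{\tilde x}[q_\theta q_{\theta'}]\longrightarrow S(\omega):=\sum_{j,j'}w_jw_{j'}\frac{\varphi_\omega(\xi_j,\xi_{j'})}{\varphi(\xi_j)\varphi(\xi_{j'})}=\sum_{i\ge0}\omega^i\Big(\sum_jw_jh_i(\xi_j)\Big)^2 .$$
The left-hand side is at most a fixed multiple of $(1-\omega^2)^{-1/2}$. The density of $\omega$ is
$$\beta_r(1-\omega^2)^{(r-3)/2},\qquad\text{where}\quad\sqrt{r-2}\le\sqrt{2\pi}\,\beta_r\le\sqrt{r-1}.$$
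Since $\mathbb EH_\tau^2=\mathbb E_{\theta,\theta'}(\mathbb E_{\tilde x}[q_\theta q_{\theta'}])^{n_0}$, Fatou's lemma and dominated convergence give $\mathbb E\Lambda^2\le\mathbb ES(\omega)^{n_0}$.

By Proposition 11(a), the coefficient of $\omega^i$ in $S$ vanishes if $i$ is odd or $0<i<2t$. Comparing even moments also gives $\sum_jw_je^{\xi_j^2/4}\le\int e^{a^2/4}\varphi(a)\,da=\sqrt2$. By Proposition 11(c), every coefficient is then at most $2$. Therefore
$$1\le S(\omega)\le1+\frac{2\omega^{2t}}{1-\omega^2}\le(1-\omega^2)^{-2}.$$
It follows that
$$S^{n_0}-1\le n_0(S-1)S^{n_0-1}\le2n_0\,\omega^{2t}(1-\omega^2)^{-2n_0}.$$

The last factor turns the density of $\omega$ into a multiple of its counterpart in dimension $r':=r-4n_0\ge r/2$. Using $\beta_r/\beta_{r'}\le2$ and $(2t-1)!!\le t^t$, we conclude that
$$\mathbb E\Lambda^2-1\le2n_0\cdot\frac{\beta_r}{\beta_{r'}}\cdot\frac{(2t-1)!!}{r'(r'+2)\cdots(r'+2t-2)}\le\frac r2\Big(\frac{2t}r\Big)^t.$$
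Thus $\frac12\mathbb E|\Lambda-1|<\epsilon$. For the actual responses, $H_\tau/\mathbb EH_\tau\to\Lambda$ in $L^1$, and (b) follows. ∎

*Proof of Theorem 5.* Part (b) follows from (a) with $t=8A+8$, together with Lemma 2. For (a), we may assume $x\sim\mathsf N(0,I_d)$, since $\mathcal N$ is invariant under invertible affine maps. We take $c$ small, so that $v\ge t/c$ is large. Choose parameters as follows.

- If $(h-1)m\le d$, then $W\le6md$. Put $r:=d$, $\tilde x:=x$, $s:=1$ and $J:=\lfloor m/(4t)\rfloor$.
- Otherwise, $W\le6(h-1)m^2$. Put $r:=\lfloor v/2\rfloor-1$, $\tilde x:=(x_2,\ldots,x_{r+1})$, and
$$s:=\Big\lfloor\frac m{2(r+1)}\Big\rfloor,\qquad J:=(h-1)\Big\lfloor\frac{m/2-2}{4t}\Big\rfloor.$$

Put $K:=sJ$. In both cases, $r\ge v/4$, $K\le W/2$, and $Kr$ is at least an absolute constant times $W/t$. For small $c$, our hypothesis on $n$ therefore gives $n\le Kn_0/2$.

**The imitation.** Fix a valid $L$ and $\eta>0$. Split $\mathbb R^d$ into $s$ equally likely slabs according to the first coordinate. Let $a(x)$ index the slab containing $x$, and let $P_a$ be $P$ conditioned on slab $a$. Under each $P_a$, the vector $\tilde x$ is standard Gaussian.

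For $a\in[s]$ and $b\in[J]$, draw independent pairs $(\theta_{ab},Q_{ab})$ by applying Lemma 12 to $P_a$. Put $Q:=\frac1K\sum_{a,b}Q_{ab}$.

To sample from $Q^n$, prepare $n_0$ points from each component, and then choose $n$ components uniformly at random, taking a fresh point each time. By the Chernoff bound, some component runs out with probability at most $Ke^{-n_0/6}$. The same procedure samples from $P^n$ if each $Q_{ab}$ is replaced by $P_a$. Lemma 12(b) thus gives
$$\operatorname{TV}(\mathbb E[Q^n],P^n)\le K\epsilon+Ke^{-n_0/6}.\tag{1}$$

**A function that fits.** Put $R:=\sqrt\tau$ and
$$\psi(u):=-\sigma(u+2R)+2\sigma(u+R)-2\sigma(u-R)+\sigma(u-2R).$$
Then $\psi(u)=u$ for $|u|\le R$, and $\psi(u)=0$ for $|u|\ge2R$. Define
$$f(x):=\sum_{b\in[J]}\sum_{j\in[t]}\psi\big(\tau(\langle\theta_{a(x)b},\tilde x\rangle-\xi_j)\big).$$

Consider a draw from $Q_{ab}$. If $|y|+\eta\le R$, then by Lemma 12(a), one term with index $b$ is within $\eta$ of $y$. For large $\tau$, the other terms with this index vanish. A term with index $b'\ne b$ vanishes unless $\langle\theta_{ab'},\tilde x\rangle$ is within $2/\sqrt\tau$ of some $\xi_j$.

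After averaging over $Q_{ab}$, the draw is independent of the vectors $\theta_{ab'}$ with $b'\neq b$, and its law is within $\epsilon$ of $P_a$. Under $P_a$, each $\langle\theta_{ab'},\tilde x\rangle$ is standard Gaussian. Hence, as $\tau\to\infty$,
$$\mathbb E\,Q\{|y-f(x)|>\eta\}\le\epsilon+o(1).\tag{2}$$

**Implementation by a network.** In the first case, $f$ uses $4tJ\le m$ units in one layer, and so $f\in\mathcal N$.

In the second case, let $p_2<\cdots<p_s$ be the slab boundaries, and put $p_1:=-1/\gamma$ for a small $\gamma>0$. Place the $s(r+1)\le m/2$ units $\sigma(x_1-p_a)$ and $\sigma(x_1-p_a+\gamma\tilde x_i)$ in the first layer. For each $x$ off the boundaries and all sufficiently small $\gamma$,
$$\frac{\sigma(x_1-p_a+\gamma\tilde x_i)-\sigma(x_1-p_a)}\gamma=1_{\{x_1>p_a\}}\,\tilde x_i .$$
Every $\langle\theta_{a(x)b},\tilde x\rangle$ is a linear combination of these quantities.

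Each later layer copies these units, carries a running total in two units, and spends $4t$ units on each of $J/(h-1)$ indices $b$. This gives networks $f_\gamma\in\mathcal N$. Since $Q\ll P$, we have $Q\{f_\gamma\ne f\}\to0$ as $\gamma\to0$. The conclusion of Lemma 3 therefore holds for $f$ in both cases.

**Conclusion.** Combine Lemma 3 with (1) and (2), and send $\tau\to\infty$ to get
$$P^n\{L>\eta^2\}\le\alpha+(n+K)\epsilon+Ke^{-n_0/6}.$$
Now send $\eta\to0$. The result follows from $n+K\le W$, $\epsilon\le W(8t/v)^{t/2}$ and $n_0\ge v/64$. ∎

## References

[1] R. R. Bahadur, L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist., 1956.

[2] M.-F. Balcan, E. Blais, A. Blum, L. Yang, Active property testing, FOCS 2012.

[3] R. F. Barber, Is distribution-free inference possible for binary regression?, Electron. J. Stat., 2020.

[4] I. Berman, I. Haitner, I. Komargodski, M. Naor, Hardness-preserving reductions via cuckoo hashing, J. Cryptology, 2019.

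[5] E. Blais, R. Ferreira Pinto Jr., N. Harms, VC dimension and distribution-free sample-based testing, STOC 2021.

[6] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, NeurIPS 2020.

[7] C. Clum, D. G. Mixon, S. Villar, K. Xie, Sketch-and-solve approaches to $k$-means clustering by semidefinite programming, arXiv:2211.15744.

[8] Z. J. Czech, G. Havas, B. S. Majewski, An optimal algorithm for generating minimal perfect hash functions, Inform. Process. Lett., 1992.

[9] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova, Nonlinear approximation and (deep) ReLU networks, Constr. Approx., 2022.

[10] I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS 2017.

[11] O. Goldreich, S. Goldwasser, D. Ron, Property testing and its connection to learning and approximation, J. ACM, 1998.

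[12] J. Indritz, An inequality for Hermite polynomials, Proc. Amer. Math. Soc., 1961.

[13] M. Kearns, D. Ron, Testing problems with sublearning sample complexity, J. Comput. System Sci., 2000.

[14] B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal., 2025.

[15] B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling, arXiv preprint, 2025.

[16] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, NeurIPS 2018.

[17] M. Kumar, S. Kargaran, A hierarchy of risk certificates for representation-based prediction, arXiv:2611.33333.

[18] Y. Lee, R. F. Barber, Distribution-free inference for regression: discrete, continuous, and in between, NeurIPS 2021.

[19] M. M. Müller, Y. Luo, R. F. Barber, Are all models wrong? Fundamental limits in distribution-free empirical model falsification, COLT 2025.

[20] A. Pagh, R. Pagh, Uniform hashing in constant time and optimal space, SIAM J. Comput., 2008.

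[21] M. Rudelson, R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, Int. Math. Res. Not., 2015.

[22] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[23] M. Telgarsky, Benefits of depth in neural networks, COLT 2016.

[24] Y. Wu, S. Verdú, The impact of constellation cardinality on Gaussian channel capacity, Allerton 2010.

[25] C. Yun, S. Sra, A. Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, NeurIPS 2019.
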